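\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark*}{Remark}
\newcommand{\method}{\textsf{SPAN}\xspace}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title{SPAN Revisited: A Short Proof and a Correction\\ of Its Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\method is a Newton-type method of Huang et al.\ that compresses a sub-sampled Hessian by randomized power iteration. Its main theorem is a linear-quadratic bound on the distance to the minimizer. The original proof is long, and the theorem as printed is false: the regularization parameter needs a lower bound, and the number of power iterations must grow with the oversampling. We give a counterexample for both points and a short proof of the corrected theorem, with the original convergence coefficients and success probability. The proof rests on one lemma, which follows from Jensen's inequality. It also permits a constant step size and gives a better linear rate.
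\end{abstract}

\section{Introduction}
Training a model on $N$ samples often amounts to solving
\begin{equation*}
  \min_{x\in\RR^d} F(x)=\frac1N\sum_{i=1}^N f_i(x).
\end{equation*}
Approximate Newton methods do so by iterating
\begin{equation}\label{eq:update}
  x_{t+1}=x_t-\eta\,\hat H^{-1}\nabla F(x_t),
\end{equation}
where $\hat H$ is a cheap substitute for the Hessian. In \method~\cite{span}, $\hat H$ is the compression of a batch Hessian $H$ to a random subspace $S$, extended by a multiple of the identity on $S^\perp$. Theorem~4.2 of~\cite{span} states that this iteration converges linear-quadratically in the Euclidean norm.

The difficulty is that $\hat H^{-1}H$ is not symmetric, so its eigenvalues do not determine the norm of $I-\eta\hat H^{-1}H$. One has to control how strongly $H$ couples $S$ with $S^\perp$. The argument in~\cite{span} approaches this through eleven auxiliary lemmas, a low-rank approximation bound and an optimized Young inequality. We estimate the coupling directly. This paper makes three contributions.
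\begin{itemize}
  \item We bound the coupling by Jensen's inequality, without any eigenvalue gap (Lemma~\ref{lem:main}). Convergence then reduces to the positivity of a quadratic form in two variables. No bound on $\|\hat H-H\|$ is needed.
  \item We obtain a sharper rate for a wider range of step sizes (Theorem~\ref{thm:main}). The theorem of~\cite{span} follows with its exact coefficients once two hypotheses are added (Corollary~\ref{cor:span}).
  \item We show that neither added hypothesis can be dropped (Proposition~\ref{prop:counter}). In particular, the statement exactly as printed has no proof.
\end{itemize}

\section{Related Work}
\paragraph{Sub-sampled Newton Methods.}
Erdogdu and Montanari~\cite{newsamp} prove a linear-quadratic rate for NewSamp. That method uses exact eigenvectors of $H$, so the coupling vanishes. Ye, Luo and Zhang~\cite{ylz} treat general Hessian approximations in a Hessian-weighted norm, which does not give a Euclidean contraction at each step. For \method itself we know of no proof other than the one in~\cite{span}. From~\cite{newsamp,span} we keep the division of the error into a contraction term, a sampling term and a Taylor remainder. From~\cite{span} we also keep the idea of expanding a squared norm along $S\oplus S^\perp$. No lemma proved in~\cite{span} is used.

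\paragraph{Randomized Power Iteration.}
Halko, Martinsson and Tropp~\cite{hmt} describe $S$ by a quotient of two Gaussian blocks, and pass from a high power of a matrix back to the first power. We borrow both devices. Jensen's inequality is also the tool behind the gap-free bounds of Tropp and Webber~\cite{tw}. Our addition is to apply it to $S$ and $S^\perp$ jointly. The resulting estimate resembles the Shisha--Mond inequality~\cite{sm}, with a moment condition in place of a bound on the spectrum. Our Gaussian tail bound follows the argument of Sankar, Spielman and Teng~\cite[Lemma~3.2 and Theorem~3.3]{sst}; a closely related bound appears in~\cite{bddr}.

\section{The \method Method}
This section recalls one iteration of \method and the guarantee printed for it. We condition on $x_t$ and drop the index $t$ from all other quantities. Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
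\centering\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$B$ & a uniformly random subset of $\{1,\dots,N\}$ of size $b$\\
$H_B(x)$, $H$ & $\frac1b\sum_{i\in B}\nabla^2f_i(x)$, and its value at $x_t$\\
$\sigma_1\ge\dots\ge\sigma_d$ & the eigenvalues of $H$\\
$\Omega$ & a $d\times l$ standard Gaussian matrix independent of $B$, with $l<d$\\
$S$, $U$ & the range of $H^{2q+1}\Omega$, and a matrix whose columns are an orthonormal basis of it\\
$\theta$, $\lmin$ & the least eigenvalue of $U^THU$, and $\lmin=\theta/2$\\
$\|\cdot\|$, $\|w\|_H$ & the Euclidean or spectral norm, and $\|H^{1/2}w\|$\\
\bottomrule
\end{tabular}
\caption{Notation for one iteration.}
\label{tab:notation}
\end{table}

\subsection{The Update}
Given $\lambda>0$, the method performs Eq.~\eqref{eq:update} with
\begin{equation*}
  \hat H^{-1}=U(U^THU)^{-1}U^T+\lambda^{-1}(I-UU^T).
\end{equation*}
As in the analysis of~\cite{span}, Hessian-vector products are exact.

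\subsection{The Printed Guarantee}\label{sec:printed}
Theorem~4.2 of~\cite{span} assumes $m\le l-4$, $\lambda\le\lmin$, $b=\Theta(K^2\sigma_{m+1}^2\sigma_d^{-4}\log d)$ and
\begin{equation}\label{eq:printedhyp}
  0\le\eta\le\frac{\sigma_d}{96\lmin-16\sigma_d},\qquad
  q\ge q_0=\left\lceil\frac12\log_{3/2}\left(34\sqrt{\frac{l}{l-m}}+\frac{16\sqrt{l(d-m)}}{l-m+1}\right)\right\rceil .
\end{equation}
It asserts that, with probability at least $1-6e^{m-l}$,
\begin{equation}\label{eq:printed}
  \|x_{t+1}-x^*\|\le\left(1-\frac{\sigma_d^2}{36\lmin^2}\,\eta\right)\|x_t-x^*\|+\frac{M_b\eta}{\lmin}\,\|x_t-x^*\|^2 .
\end{equation}
Here $x^*$ is the minimizer of $F$, and $M_b$ and $K$ are defined in Section~\ref{sec:theory}. The theorem also assumes $\lambda\le\sigma_{m+1}$ and $\lmin\le2\sigma_{m+1}$. Both hold automatically, since interlacing gives $\sigma_d\le\theta\le\sigma_l\le\sigma_{m+1}$. We read the condition on $b$ as it is derived in~\cite[Appendix~B.2]{span}: the constant is sufficiently large, $\log d$ abbreviates $l-m+\log 2d$, and $b$ is capped at $N$.

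\section{Theoretical Results}\label{sec:theory}
We state the assumptions, the coupling lemma and the convergence theorem, and then compare the theorem with Section~\ref{sec:printed}. All proofs are in the appendices. Let $\mathcal D$ be a convex set containing $x_t$ and $x^*$. The following assumptions are implied by those of~\cite{span}.

\begin{assumption}[Lipschitz Hessians]\label{ass:1}
For each batch $B$ of size $b$, the map $x\mapsto H_B(x)$ is $M_b$-Lipschitz on $\mathcal D$.
\end{assumption}
\begin{assumption}[Strong Convexity]\label{ass:2}
There is $\mu_b>0$ with $H_B(x)\succeq\mu_bI$ for all such $B$ and all $x\in\mathcal D$.
\end{assumption}
\begin{assumption}[Bounded Components]\label{ass:3}
$\|\nabla^2f_i(x)\|\le K$ for all $i$ and all $x\in\mathcal D$.
\end{assumption}

Choose orthonormal coordinates, depending only on $B$, in which $H=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$. The subscript $+$ refers to the first $l$ coordinates and $-$ to the remaining $d-l$. The square block $\Omega_+$ is almost surely invertible, and we put $G=\Omega_-\Omega_+^{-1}$.

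\begin{lemma}\label{lem:main}
Let $\gamma>1$ satisfy $\gamma^{2q}\ge3+2\|G\|$. Then for all $u\in S$ and $w\in S^\perp$,
\begin{equation*}
  \|Hw\|\le\gamma\sqrt\theta\,\|w\|_H
  \qquad\text{and}\qquad
  |\ip{u}{Hw}|\le(\gamma-1)\sqrt\theta\,\|u\|\,\|w\|_H .
\end{equation*}
\end{lemma}

The point of the lemma is that it measures $w$ by $\|w\|_H$. The coupling is therefore weak in those directions where the curvature available to absorb it is weak. In~\cite[Appendix~B.2]{span} the coupling is bounded by a multiple of $\sigma_{m+1}\|u\|\|w\|$ and must be absorbed by the least curvature $\sigma_d$. That argument ends up requiring $\sigma_d\ge\sqrt{1.296}\,\sigma_{m+1}$, which no positive definite matrix satisfies.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:1}--\ref{ass:3} hold, let $m\le l-4$, and let
\begin{equation}\label{eq:q}
  q\ge\frac12\log_{8/5}\left(3+e^{l-m}\sqrt{l(d-l)}\right).
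\end{equation}
With probability at least $1-6e^{m-l}$, the conditions
\begin{equation}\label{eq:params}
  \frac{\lmin}2\le\lambda\le\lmin,\qquad 0\le\eta\le\frac1{32},\qquad
  b\ge\min\left\{N,\ \Big(\frac{1152K}{\sigma_d}\Big)^2(l-m+\log2d)\right\}
\end{equation}
imply
\begin{equation}\label{eq:rate}
  \|x_{t+1}-x^*\|\le\left(1-\frac{\sigma_d}{18\lmin}\,\eta\right)\|x_t-x^*\|+\frac{M_b\eta}{2\lambda}\,\|x_t-x^*\|^2 .
\end{equation}
\end{theorem}

The theorem is phrased as an implication because $\sigma_d$ and $\lmin$ are random. Computing $b$ with $\mu_b$ in place of $\sigma_d$ makes the batch condition hold surely.

\begin{corollary}\label{cor:span}
Add $\lambda\ge\lmin/2$ and $q\ge9(l-m)$ to the hypotheses of~\cite[Theorem~4.2]{span}. Then Eq.~\eqref{eq:printed} holds with probability at least $1-6e^{m-l}$.
\end{corollary}

\begin{remark*}
The lower bound on $\lambda$ is implicit in~\cite{span}, whose appendix takes $\lambda=\theta/2$. That appendix also works with $\theta$ where the statement has $\lmin$. The resulting variant, with $\lambda=\theta/2$ and with $\theta$ replacing $\lmin$ in Eqs.~\eqref{eq:printedhyp} and~\eqref{eq:printed}, follows from Eq.~\eqref{eq:rate} as well.
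\end{remark*}

At the largest permitted step, the linear coefficient in Eq.~\eqref{eq:printed} is $1-\Theta((\sigma_d/\theta)^3)$, while the one in Eq.~\eqref{eq:rate} is $1-\sigma_d/(288\theta)$. The order of the batch size also drops by the factor $(\sigma_{m+1}/\sigma_d)^2$. The next result explains the two added hypotheses.

\begin{proposition}\label{prop:counter}
For all $1\le l<d$, $q\ge0$ and $1\le b\le N$, there are a quadratic problem satisfying the assumptions of~\cite{span} with $M_b=0$, and a point $x_t\ne x^*$, with the following properties. For the step $\eta=\sigma_d/(96\theta-16\sigma_d)$, which Eq.~\eqref{eq:printedhyp} permits:
\begin{enumerate}
  \item[(i)] almost surely, $\|x_{t+1}-x^*\|\to\infty$ as $\lambda\to0$;
  \item[(ii)] with probability at least $1000^{-2q-2}$, $\|x_{t+1}-x^*\|\ge2\|x_t-x^*\|$ for every $0<\lambda\le\lmin$.
\end{enumerate}
\end{proposition}

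The probability in (ii) exceeds $6e^{m-l}$ whenever $l-m\ge14q+16$. This happens, for example, at $(d,l,m)=(10^4,200,1)$ with $q=q_0=7$. There the printed theorem fails however $\lambda\le\lmin$ is chosen. Growth of $q$ linear in $l-m$ is thus necessary, and by Corollary~\ref{cor:span} it is sufficient.

We have not optimized the constants in the two added hypotheses, and we do not decide the printed claim for parameters covered by neither Theorem~\ref{thm:main} nor Proposition~\ref{prop:counter}. For concrete parameters, Eq.~\eqref{eq:q} is usually much milder than $q\ge9(l-m)$. At $(d,l,m)=(1000,50,46)$ it asks for $q\ge10$, while $q_0=9$. For fixed $l-m$ and large $d$ it asks for less than $q_0$.

\section{Conclusion and future work}
The convergence of \method follows from a single estimate on the coupling between the computed subspace and its complement. This estimate shortens the analysis, repairs the theorem and improves its rate. It remains to find the best constant in the requirement that $q$ grow linearly with $l-m$.

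\appendix
\section{Two Standard Lemmas}
We need one tail bound for the batch and one for $\Omega$. The first is the matrix Bernstein inequality, with the variance bounded by the squared norm. It is the only result we quote.

\begin{lemma}[{\cite[Theorem~1]{gn}}]\label{lem:bernstein}
Let $X_1,\dots,X_N$ be symmetric $d\times d$ matrices with sum zero and $\|X_i\|\le C$. For a uniformly random subset $B$ of size $b$ and every $\epsilon>0$,
\begin{equation*}
  \PP\Big(\Big\|\frac1b\sum_{i\in B}X_i\Big\|>\epsilon\Big)\le2d\exp\Big(-\frac{b\epsilon^2}{4C^2}\Big).
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:gauss}
For every $s>0$, $\PP(\|G\|>s)\le2.4\sqrt{l(d-l)}/s$.
\end{lemma}
\begin{proof}
Given $B$, the blocks $\Omega_+$ and $\Omega_-$ are independent and standard Gaussian. Let $x\in\RR^l$, $g\in\RR^{d-l}$ and $\zeta\in\RR$ be further independent standard Gaussians. The component of $x$ along a top right singular vector of $G$ has absolute value at least $2/3$ with probability at least $1/2$. Hence $\PP(\|G\|>s)\le2\,\PP(\|Gx\|>2s/3)$.

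The number $1/\|\Omega_+^{-1}e_1\|$ is the distance from the first row of $\Omega_+$ to the span of the others, so it is distributed as $|\zeta|$. By rotation invariance of $\Omega_+$ and $\Omega_-$, the norm $\|Gx\|$ is then distributed as $\|x\|\|g\|/|\zeta|$. The density of $|\zeta|$ is below $0.8$, so
\begin{equation*}
  \PP(\|G\|>s)\le2\,\PP\Big(|\zeta|<\frac{3\|x\|\|g\|}{2s}\Big)\le\frac{2.4}{s}\,\EE\|x\|\,\EE\|g\|\le\frac{2.4}{s}\sqrt{l(d-l)}.\qedhere
\end{equation*}
\end{proof}

\section{Proofs in Section~\ref{sec:theory}}
\subsection{Proof of Lemma~\ref{lem:main}}
\begin{proof}
Both claims are homogeneous in $H$, $u$ and $w$. We may therefore assume that $\sigma_l=1$, so that $H_+\succeq I$ and $H_-\preceq I$, and that $u$ and $y=H^{1/2}w$ are unit vectors. Put $n=2q$. The conditions $u\in\mathrm{range}(H^{n+1}\Omega)$ and $\Omega^TH^{n+1}w=0$ read
\begin{equation*}
  H_-^{-n-1}u_-=G\,H_+^{-n-1}u_+,\qquad H_+^{n+1/2}y_+=-G^TH_-^{n+1/2}y_- .
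\end{equation*}
Both right-hand sides have norm at most $\|G\|$, and hence so do $H_-^{-n}u_-$ and $H_+^ny_+$. The other two blocks, $H_+^{-n}u_+$ and $H_-^ny_-$, have norm at most $1$. Thus
\begin{equation}\label{eq:moments}
  \|H^{-n}u\|\le1+\|G\|,\qquad \|H^ny\|\le1+\|G\|.
\end{equation}
Jensen's inequality, with weights $u_i^2$ and $y_i^2$ respectively, gives
\begin{equation*}
  \ip{u}{Hu}^{-n}\le\|H^{-n}u\|\le\gamma^n,\qquad \ip{y}{Hy}^n\le\|H^ny\|\le\gamma^n .
\end{equation*}
The first bound holds for every unit $u\in S$, so $\theta\ge1/\gamma$. The second gives $\|Hw\|^2=\ip{y}{Hy}\le\gamma\le\gamma^2\theta$, which is the first claim.

For the second claim, note that $\sum_i|u_iy_i|\le1$. Let $R$ be a random variable equal to $\max\{\sigma_i,1/\sigma_i\}$ with probability $|u_iy_i|$, and to $1$ with the remaining probability. By Cauchy--Schwarz and Eq.~\eqref{eq:moments},
\begin{equation*}
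  (\EE R)^n\le\EE R^n\le1+\sum_i|u_iy_i|\,(\sigma_i^n+\sigma_i^{-n})\le3+2\|G\|\le\gamma^n .
\end{equation*}
The function $\phi(r)=r^{1/2}-r^{-1/2}$ is increasing and concave, and $\phi(1/r)=-\phi(r)$. Since $u\perp w$,
\begin{equation*}
  |\ip{u}{Hw}|=|\ip{u}{(H-I)w}|=\Big|\sum_iu_iy_i\,\phi(\sigma_i)\Big|\le\EE\,\phi(R)\le\phi(\gamma)=\frac{\gamma-1}{\sqrt\gamma}\le(\gamma-1)\sqrt\theta.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\textbf{The good event.} Apply Lemma~\ref{lem:gauss}, and apply Lemma~\ref{lem:bernstein} with $X_i=\nabla^2f_i(x_t)-\nabla^2F(x_t)$ and $C=2K$. Except with probability at most $(4.8+1)e^{m-l}$,
\begin{equation*}
  2\|G\|\le e^{l-m}\sqrt{l(d-l)}\qquad\text{and}\qquad\|H-\nabla^2F(x_t)\|\le4K\sqrt{(l-m+\log2d)/b}.
\end{equation*}
Assume these bounds and Eq.~\eqref{eq:params}. By Eq.~\eqref{eq:q}, Lemma~\ref{lem:main} applies with $\gamma=1.6$. Moreover $\|H-\nabla^2F(x_t)\|\le\sigma_d/288$, the left side being zero if $b=N$.

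\medskip\noindent\textbf{The contraction.} We claim that
\begin{equation}\label{eq:contract}
  \|I-\eta\hat H^{-1}H\|\le1-\frac{\sigma_d}{8\theta}\,\eta .
\end{equation}
It suffices to treat the transpose $I-\eta T$, where $T=H\hat H^{-1}$. Rescale $H$ and $\lambda$ together so that $\theta=1$. Then $k=1/\lambda$ lies in $[2,4]$. Write an arbitrary vector as $v=u+w$ with $u\in S$ and $w\in S^\perp$, and put
\begin{equation*}
  a=\|u\|,\qquad c=\|w\|_H,\qquad z=\hat H^{-1}u\in S .
\end{equation*}
Then $Tv=Hz+kHw$, $\|z\|\le a$, and the projection of $Hz$ onto $S$ is $u$.

For a unit $w'\in S^\perp$, Lemma~\ref{lem:main} gives $\|w'\|_H^2\le\|Hw'\|\le1.6\|w'\|_H$, and hence $|\ip{z}{Hw'}|\le0.6\cdot1.6\,a$. So $\|Hz\|\le\sqrt{1+0.96^2}\,a\le1.4a$. Using the lemma again,
\begin{equation*}
  \|Tv\|\le1.4a+1.6kc,\qquad
  \ip{v}{Tv}=a^2+kc^2+\ip{z+ku}{Hw}\ge a^2+kc^2-0.6(1+k)ac .
\end{equation*}
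Therefore
\begin{equation*}
  2\ip{v}{Tv}-\tfrac1{32}\|Tv\|^2-\tfrac14(a^2+c^2)\ \ge\ 1.68a^2-(1.2+1.34k)ac+(2k-0.08k^2-0.25)c^2 .
\end{equation*}
The right side is concave in $k$. At $k=2$ and $k=4$ it equals
\begin{equation*}
  1.68a^2-3.88ac+3.43c^2\qquad\text{and}\qquad1.68a^2-6.56ac+6.47c^2 .
\end{equation*}
Both forms have negative discriminant, so the right side is nonnegative for all $k\in[2,4]$. Since $\sigma_d\le\theta=1$, we also have $a^2+c^2\ge\sigma_d\|v\|^2$. For $0\le\eta\le1/32$ it follows that
\begin{equation*}
  \|v-\eta Tv\|^2\le\|v\|^2-\frac\eta4(a^2+c^2)\le\Big(1-\frac{\sigma_d}{4}\,\eta\Big)\|v\|^2 ,
\end{equation*}
and taking square roots proves Eq.~\eqref{eq:contract}.

\medskip\noindent\textbf{The Newton step.} Return to the original scale and put $\Delta=x_t-x^*$. The Hessian $\nabla^2F$ is the average of the $H_B$, so it is $M_b$-Lipschitz. As $\nabla F(x^*)=0$, Taylor's formula gives
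\begin{equation*}
  \|H\Delta-\nabla F(x_t)\|\le\frac{\sigma_d}{288}\|\Delta\|+\frac{M_b}2\|\Delta\|^2 .
\end{equation*}
Now $x_{t+1}-x^*=(I-\eta\hat H^{-1}H)\Delta+\eta\hat H^{-1}(H\Delta-\nabla F(x_t))$ and $\|\hat H^{-1}\|\le1/\lambda\le4/\theta$. Hence
\begin{equation*}
  \|x_{t+1}-x^*\|\le\Big(1-\frac{\sigma_d}{8\theta}\,\eta+\frac{\sigma_d}{72\theta}\,\eta\Big)\|\Delta\|+\frac{M_b\eta}{2\lambda}\|\Delta\|^2 .
\end{equation*}
This is Eq.~\eqref{eq:rate}, because $\frac18-\frac1{72}=\frac19$ and $\theta=2\lmin$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:span}}
\begin{proof}
Put $r=l-m$. The hypotheses $q\ge q_0$ and $q\ge9r$ give, respectively,
\begin{equation*}
  (3/2)^{2q}\ge34+\frac{16\sqrt{l(d-l)}}{r+1},\qquad (16/15)^{2q}\ge3^r\ge e^r\Big(1+\frac r{10}\Big).
\end{equation*}
Their product yields Eq.~\eqref{eq:q}. Since $\sigma_d\le2\lmin$, the step in Eq.~\eqref{eq:printedhyp} is at most $1/32$. Since $\sigma_{m+1}\ge\sigma_d$, the batch size satisfies Eq.~\eqref{eq:params}. Finally, Eq.~\eqref{eq:rate} implies Eq.~\eqref{eq:printed}, because $\sigma_d\le2\lmin$ and $2\lambda\ge\lmin$.
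\end{proof}

\section{The Counterexample}
This appendix is not used in the convergence proof.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Put $p=2q+1$ and $\kappa=1000$, and let $L>\kappa$. Take
\begin{equation*}
  f_i(x)=\tfrac12x^THx\ \text{ for all }i,\qquad H=\mathrm{diag}(LI_{l-1},\,\kappa,\,I_{d-l}),\qquad x_t=e_l .
\end{equation*}
Every batch has Hessian $H$, and $x^*=0$, $M_b=0$, $\sigma_d=1$. Let $Q=I-UU^T$. Since $Q\hat H^{-1}=Q/\lambda$,
\begin{equation}\label{eq:lower}
  \|x_{t+1}\|\ge\|Qx_{t+1}\|=|1-\eta\kappa/\lambda|\,\|Qe_l\| .
\end{equation}
Almost surely the eigenvector $e_l$ lies outside the range of $\Omega$, and hence outside $S$. This proves (i).

For (ii), choose a unit vector $\xi\in\RR^l$ orthogonal to the first $l-1$ rows of $\Omega$, as a function of those rows. Then $S$ contains
\begin{equation*}
  u=H^p\Omega\xi=(0,\dots,0,\kappa^pg_l,g_{l+1},\dots,g_d)^T,
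\end{equation*}
where $g_l,\dots,g_d$ are independent standard Gaussians. The event $E=\{\kappa^{p+1/2}|g_l|\le|g_{l+1}|\}$ does not depend on $L$, and
\begin{equation*}
  \PP(E)=\tfrac2\pi\arctan\big(\kappa^{-p-1/2}\big)>\kappa^{-p-1}.
\end{equation*}
On $E$ we have $\kappa u_l^2\le\|u\|^2$, so $\theta\le\ip{u}{Hu}/\|u\|^2\le2$. Hence $\lambda\le1$ and $\eta\ge1/176$, and Eq.~\eqref{eq:lower} gives $\|x_{t+1}\|\ge4\|Qe_l\|$.

The first $l-1$ rows of $\Omega$ are almost surely linearly independent. So for each $j<l$ there is $\xi_j$ such that $\Omega\xi_j$ agrees with $e_j$ in the first $l-1$ coordinates. As $L\to\infty$, the vector $L^{-p}H^p\Omega\xi_j\in S$ tends to $e_j$. Thus $S$ tends to the span of $e_1,\dots,e_{l-1},u$, and on $E$
\begin{equation*}
  \|Qe_l\|^2\to1-u_l^2/\|u\|^2\ge1-1/\kappa .
\end{equation*}
By bounded convergence, for a large enough fixed $L$ the event $E\cap\{\|Qe_l\|\ge1/2\}$ has probability at least $\kappa^{-p-1}=1000^{-2q-2}$. On this event $\|x_{t+1}\|\ge2=2\|x_t\|$.
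\end{proof}

\end{document}
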